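# Bounded Penalty Parameters without Constraint Qualifications: Curvature-Corrected Augmented Lagrangian Methods for Analytic Problems under Second-Order Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract** We study safeguarded Augmented Lagrangian methods, with the exponential or the quadratic penalty, in which the multiplier estimate may receive a small curvature correction when the penalty parameter is increased. Suppose that the data are real analytic, that the subproblems are solved to a first-order accuracy proportional to the progress measure, and that the iterates converge to a point where some Lagrange multiplier satisfies the second-order sufficient condition. We prove that the penalty parameters are then bounded for the quadratic penalty. For the exponential penalty, they are bounded if and only if a strictly complementary multiplier exists. When they are bounded, convergence is R-linear. No constraint qualification is needed, and the initial estimate need not be close to a multiplier. Lipschitz second derivatives can replace analyticity if the subproblems are minimized globally or the Mangasarian–Fromovitz condition holds. Three examples delimit the result, which is false without the correction.

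**Keywords** Nonlinear programming · Augmented Lagrangian methods · Exponential penalty function · Degenerate constraints · Critical multipliers

**Mathematics Subject Classification** 65K05 · 90C30 · 90C33

## 1 Introduction

An Augmented Lagrangian method improves on a pure penalty method because it can converge with a bounded penalty parameter, and so avoids increasingly ill-conditioned subproblems. Practical algorithms raise this parameter whenever a measure of infeasibility and complementarity fails to decrease by a fixed factor. A basic question is when this happens only finitely many times.

Echebest, Sánchez and Schuverdt [1] studied the question for the exponential penalty. They assumed that the iterates converge to a point satisfying linear independence of the active gradients, strict complementarity and second-order sufficiency. They also suggested that second-order information could lead to good methods for degenerate and complementarity constraints, where linear independence fails.

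For nonconvex problems, the theorems known to us, for any penalty function, control the dual sequence in one of two ways. Some assume that the Lagrange multiplier is unique [1–3]. Others assume that a dual iterate is already close to a suitable multiplier [4–6]. On a degenerate problem there is no reason for the latter to happen, since dual sequences may be attracted to *critical* multipliers, at which second-order sufficiency fails [7].

In this work we remove both assumptions by using second derivatives to move the *multiplier*. Suppose that the data are analytic, that the subproblems are solved to a relative first-order accuracy as in [1], and that the iterates converge to $x^*$. If *some* multiplier at $x^*$ satisfies the second-order sufficient condition, then for the corrected methods:

- with the quadratic penalty, the penalty parameters are bounded;
- with the exponential penalty, they are bounded if and only if some multiplier at $x^*$ is strictly complementary.

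The set of multipliers may be unbounded and may contain critical ones. For the exponential penalty we also give a version with an eigenvalue test. Under the same hypotheses and strict complementarity, its dual sequence converges to a multiplier that itself satisfies second-order sufficiency. Some change to the classical algorithms is necessary: they can have unbounded penalty parameters on a polynomial problem in two variables that satisfies all these hypotheses.

Section 2 describes the methods and their global convergence. Section 3 contains the boundedness theorems and an application to complementarity constraints. Section 4 gives three examples. Open questions and conclusions are in Sects. 5 and 6.

## 2 The Corrected Augmented Lagrangian Methods and Global Convergence

We begin with the notation. The norm $\|\cdot\|$ is Euclidean. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, componentwise for vectors. The subvector of $v$ indexed by $I$ is $v_I$, and the columns of $\nabla g(x)$ are the gradients $\nabla g_j(x)$. Derivatives are taken with respect to $x$. Sums and norms over an empty index set are zero.

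The problem is

$$\min f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$ are twice continuously differentiable. An equality constraint may be entered as two inequalities. The Lagrangian is $l(x,\mu)=f(x)+\mu^Tg(x)$. We treat the exponential case (E) and the quadratic case (Q) together:

$$\text{(E)}\qquad L(x,\mu,\rho)=f(x)+\frac1\rho\sum_{j=1}^p\mu_j\big(e^{\rho g_j(x)}-1\big),$$

$$\text{(Q)}\qquad L(x,\mu,\rho)=f(x)+\frac1{2\rho}\Big(\|(\mu+\rho g(x))^+\|^2-\|\mu\|^2\Big).$$

In both cases $L(x,\mu,\rho)\le f(x)$ when $x$ is feasible and $\mu\ge0$.

**Algorithm 2.1** Choose $0<\tau<1$, $\gamma>1$, $\rho_1>0$, $\beta_1\ge1$, $\theta_1>0$ and tolerances $\varepsilon_k\to0$. Let $m_k$ and $m_k'$ count the penalty increases and the corrections made before iteration $k$, and put

$$\rho_k=\gamma^{m_k}\rho_1,\qquad \beta_k=\beta_1\sqrt{1+m_k},\qquad \theta_k=\frac{\theta_1}{1+m_k'}.$$

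Let $B_k=[1/\beta_k,\beta_k]^p$ in case (E) and $B_k=[0,\beta_k]^p$ in case (Q). Choose $\bar\mu^1\in B_1$ and set $k\leftarrow1$.

*Step 1. Subproblem.* Find $x^k$ such that

$$\|\nabla L(x^k,\bar\mu^k,\rho_k)\|\le\varepsilon_k. \tag{2}$$

Stop if this is not possible.

*Step 2. Multiplier estimate and progress measure.* Set

$$\mu_j^{k+1}=\begin{cases}\bar\mu_j^k\,e^{\rho_kg_j(x^k)}&\text{(E)},\\ (\bar\mu_j^k+\rho_kg_j(x^k))^+&\text{(Q)},\end{cases}\qquad\quad \sigma^k=\frac{\mu^{k+1}-\bar\mu^k}{\rho_k}. \tag{3}$$

*Step 3. Progress test.* The iteration is *successful* if $k=1$, or $\rho_k>\rho_{k-1}$, or

$$\|\sigma^k\|_\infty\le\tau\|\sigma^{k-1}\|_\infty. \tag{4}$$

In that case keep the penalty parameter, set $\bar\mu_j^{k+1}=\min\{\mu_j^{k+1},\beta_k\}$ for all $j$, and go to Step 5.

*Step 4. Penalty increase and correction.* Set $\rho_{k+1}=\gamma\rho_k$ and $I_k=\{j: g_j(x^k)\ge-\rho_k^{-1/3}\}$. Call a unit vector $d$ *admissible* if

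$$\nabla f(x^k)^Td\le\theta_k,\qquad \nabla g_j(x^k)^Td\le\theta_k\ \ (j\in I_k),\qquad d^T\nabla^2l(x^k,\mu^{k+1})d\le\theta_k. \tag{5}$$

The *candidates* are the vectors $(x^i-x^k)/\|x^i-x^k\|$ with $i<k$ and $x^i\ne x^k$. If none is admissible, set $\tilde\mu^{k+1}=\mu^{k+1}$. Otherwise make a *correction*: choose an admissible candidate $d$, put $b_j=d^T\nabla^2g_j(x^k)d$ and $s_k=\theta_k/(1+\|\mu^{k+1}\|)$, and set

$$\tilde\mu_j^{k+1}=\mu_j^{k+1}e^{s_kb_j}\quad\text{(E)},\qquad\qquad \tilde\mu_j^{k+1}=\mu_j^{k+1}+s_kb_j\quad\text{(Q)}. \tag{6}$$

Let $\bar\mu^{k+1}$ be the projection of $\tilde\mu^{k+1}$ onto $B_{k+1}$.

*Step 5.* Set $k\leftarrow k+1$ and return to Step 1.

In case (E) the function $L$ is twice differentiable, which allows a stricter version.

**Algorithm 2.2** Run Algorithm 2.1 in case (E) with two changes. Together with (4), require that the smallest eigenvalue of $\nabla^2L(x^k,\bar\mu^k,\rho_k)$ be larger than $\theta_k$. Add a unit eigenvector for that eigenvalue to the candidates.

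Formulas (2)–(4) are those of [1, 2]. Besides the correction, we have enlarged the safeguarding box slowly, given it a positive lower bound at penalty increases in case (E), and skipped the test just after an increase. Growing safeguards are studied in [8], and positive lower safeguards appear in [9].

The idea of (6) is as follows. Second-order sufficiency is an infinite system of inequalities $d^T\nabla^2l(x^*,\mu)d>0$, each affine in $\mu$. An admissible $d$ exhibits one that is violated or nearly so, and (6) is a step along its normal. This is the principle of the relaxation method for linear inequalities [10, 11], with the multiplicative step of [12] in case (E). Wright [13] adjusts multipliers on degenerate problems in a different way, to keep them away from the relative boundary of the multiplier set.

By (3), $\nabla L(x^k,\bar\mu^k,\rho_k)=\nabla l(x^k,\mu^{k+1})$. We always have $0\le\bar\mu_j^k\le\beta_k$, and $\bar\mu^k>0$ in case (E). Hence, for $a>0$,

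$$g_j(x^k)\le-a\quad\Longrightarrow\quad \mu_j^{k+1}\le e^{-a\rho_k/\beta_k}\,\bar\mu_j^k. \tag{7}$$

If $\rho_k\to\infty$, then $\beta_k^2=O(\ln\rho_k)$, so the factor in (7) decreases faster than any power of $\rho_k$.

The global convergence theorem of [1] is preserved.

**Theorem 2.1** *Let $x^*$ be a feasible limit point of a sequence generated by Algorithm 2.1 or 2.2. If $x^*$ satisfies the constant positive generator condition of [14], it is a Karush–Kuhn–Tucker point. If it satisfies the Mangasarian–Fromovitz condition, then $\mu^{k+1}$ is bounded along every subsequence on which $x^k\to x^*$.*

*Proof* Take such a subsequence and an index $j$ with $g_j(x^*)<0$. If $\rho_k\to\infty$, then $\mu_j^{k+1}\to0$ by (7). Otherwise (4) holds for all large $k$, so $\sigma^k\to0$, and the factor in (7) is eventually a constant $q<1$. Then $(1-q)\bar\mu_j^k\le\rho_k|\sigma_j^k|\to0$, and again $\mu_j^{k+1}\to0$.

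Also $\nabla l(x^k,\mu^{k+1})\to0$ with $\mu^{k+1}\ge0$. These are the approximate KKT conditions, which imply the KKT conditions under the constant positive generator condition [14]; see also [1, Theorem 2.1]. If $\mu^{k+1}$ were unbounded, normalizing it would give a nontrivial vanishing nonnegative combination of the active gradients, which the Mangasarian–Fromovitz condition excludes. □

## 3 Boundedness of the Penalty Parameters

For the quadratic penalty, boundedness was proved in [2] under linear independence, strict complementarity and second-order sufficiency. Birgin, Fernández and Martínez [3], using another progress measure, replaced the first two by the Mangasarian–Fromovitz condition and uniqueness of the multiplier. Fernández and Solodov [4] proved local linear convergence without constraint qualifications, starting near a multiplier that satisfies second-order sufficiency. Local results near noncritical multipliers and under variational sufficiency are in [5] and [6].

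Given $x^*$, let $A=\{j:g_j(x^*)=0\}$, let $N$ be its complement, and put $J=\nabla g_A(x^*)$. Vectors of $\mathbb R^A$ are extended by zeros when necessary. When we speak of a *multiplier* at $x^*$, we mean that $x^*$ is feasible and that the vector belongs to

$$M=\{\nu\in\mathbb R^A:\ \nu\ge0,\ \nabla f(x^*)+J\nu=0\}.$$

It is *strictly complementary* if $\nu_j>0$ for all $j\in A$. We write $W(\mu)=\nabla^2l(x^*,\mu)$, and the critical cone is

$$\mathcal C=\{w:\ \nabla f(x^*)^Tw\le0,\ J^Tw\le0\}.$$

If a strictly complementary multiplier exists, then $\mathcal C=\ker J^T$.

**Assumption 1** The algorithm generates an infinite sequence with $x^k\to x^*$. The second derivatives of $f$ and $g$ are Lipschitz continuous near $x^*$.

**Assumption 2** There is $\eta\ge0$ such that $\|\nabla L(x^k,\bar\mu^k,\rho_k)\|\le\eta\|\sigma^k\|_\infty$ for all $k$.

**Assumption 3** At least one of the following holds:

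- (a) $f$ and $g$ are real analytic near $x^*$;
- (b) $L(x^k,\bar\mu^k,\rho_k)\le f(x^*)+O(1/\rho_k)$;
- (c) the sequence $\{\mu^k\}$ is bounded.

**Assumption 4** There are a multiplier $\hat\mu$ at $x^*$ and $\alpha>0$ such that

$$w^TW(\hat\mu)w\ge\alpha\|w\|^2\quad\text{for all }w\in\mathcal C. \tag{8}$$

Assumption 2 is condition (14) of [1], with a constant in place of a sequence tending to zero. For feasible $x^*$, condition (b) holds if $x^k$ minimizes the subproblem over any set containing $x^*$. Condition (c) holds under the Mangasarian–Fromovitz condition, by Theorem 2.1.

We first record what boundedness implies.

**Proposition 3.1** *Suppose that $x^k\to x^*$ and that $\{\rho_k\}$ is bounded. Then $\|\sigma^k\|=O(\tau^k)$, and there is a multiplier $\mu^\infty$ at $x^*$ with $\|\mu^k-\mu^\infty\|+\|\bar\mu^k-\mu^\infty\|=O(\tau^k)$. In case (E), $\mu^\infty$ is strictly complementary.*

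*Proof* For large $k$ we have $\rho_k=\rho$ and (4) holds. Since projections are nonexpansive,

$$\|\bar\mu^{k+1}-\bar\mu^k\|\le\|\mu^{k+1}-\bar\mu^k\|=\rho\|\sigma^k\|=O(\tau^k).$$

This gives a limit $\mu^\infty\ge0$ and the rate, and (2) gives $\nabla l(x^*,\mu^\infty)=0$. In case (Q), feasibility and complementarity follow from $\sigma^k=\max\{g(x^k),-\bar\mu^k/\rho\}\to0$.

In case (E), if $\mu_j^\infty>0$, then (3) gives $g_j(x^*)=0$. If $\mu_j^\infty=0$, then $0<\bar\mu_j^k=O(\tau^k)$ and $\bar\mu_j^{k+1}/\bar\mu_j^k\to e^{\rho g_j(x^*)}$. Hence $e^{\rho g_j(x^*)}\le\tau$, and $g_j(x^*)<0$. □

The same proof applies to the uncorrected algorithms of [1, 2], with positive initial multipliers in case (E).

From now on $c$ and $C$ denote positive constants that may change from line to line. We use Hoffman's bound [15]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system.

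The main inequality of the next lemma is (12). It does not require $\mu$ to be close to $\hat\mu$, or $W(\mu)$ to have any definiteness.

**Lemma 3.1** *Suppose that Assumptions 1 and 4 hold. There are $c_0,C>0$ with the following property. Let $x\in\mathbb R^n$ and $\mu,v\in\mathbb R^A$ satisfy*

$$\mu\ge0,\qquad g_A(x)\le v,\qquad \mu^T(v-g_A(x))=0. \tag{9}$$

*Put $y=x-x^*$, $\xi=\|y\|$, $r=\nabla l(x,\mu)$ and $\Lambda=1+\|\mu\|$. If $\Lambda\xi+\|r\|\le c_0$, then*

$$|y^TW(\mu)y|\le C\big[(\Lambda\xi+\|r\|)(\|v\|+\xi^2)+\|r\|\xi\big], \tag{10}$$

$$(\mu-\nu)^Tv\le\|r\|\xi+C(\Lambda+\|\nu\|)\xi^2\quad\text{for all }\nu\in M, \tag{11}$$

$$(\mu-\hat\mu)^Tv\le-\frac\alpha4\xi^2+C\big(\Lambda^2\|v\|^2+\|r\|^2\big). \tag{12}$$

*Moreover, every $x$ with $\xi\le c_0$ satisfies*

$$f(x)-f(x^*)\ge\frac\alpha4\xi^2-C\|g_A(x)^+\|. \tag{13}$$

*Proof* Let $I=\{j:\mu_j>0\}$. We have $\|\nabla f(x^*)+J\mu\|\le\|r\|+C\Lambda\xi$. Only finitely many subspaces are spanned by columns of $J$. So, if $c_0$ is small, $\nabla f(x^*)$ belongs to the span of the columns indexed by $I$. Thus there is a vector $\nu'$ supported on $I$, not necessarily nonnegative, with

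$$\nabla f(x^*)+J\nu'=0,\qquad\|\mu-\nu'\|\le C(\|r\|+\Lambda\xi).$$

Taylor's formula gives $r=J(\mu-\nu')+W(\mu)y+O(\Lambda\xi^2)$. For $j\in I$, (9) gives $(J^Ty)_j=v_j+O(\xi^2)$. Multiplying the expansion of $r$ by $y$ proves (10).

Let $\nu\in M$. We expand $l(\cdot,\mu)$ at $x$ and $l(\cdot,\nu)$ at $x^*$. Both functions equal $f(x^*)$ at $x^*$, so

$$l(x,\mu)=f(x^*)+r^Ty-\tfrac12y^TW(\mu)y+O(\Lambda\xi^3),$$

$$l(x,\nu)=f(x^*)+\tfrac12y^TW(\nu)y+O\big((1+\|\nu\|)\xi^3\big).$$

Subtracting and using (9),

$$(\mu-\nu)^Tv=r^Ty-\tfrac12y^T\big(W(\mu)+W(\nu)\big)y-\nu^T(v-g_A(x))+O\big((\Lambda+\|\nu\|)\xi^3\big). \tag{14}$$

Since $\nu^T(v-g_A(x))\ge0$, this proves (11).

Now let $v\ge g_A(x)$ be arbitrary and put $z=\hat\mu^T(v-g_A(x))\ge0$. Then $J^Ty\le v+O(\xi^2)$ and $\nabla f(x^*)^Ty=-\hat\mu^TJ^Ty\le z+C(\|v\|+\xi^2)$. Hoffman's bound gives $\operatorname{dist}(y,\mathcal C)\le C(z+\|v\|+\xi^2)$. Applying (8) to the projection of $y$ onto $\mathcal C$, we get

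$$y^TW(\hat\mu)y\ge\alpha\xi^2-C\xi(z+\|v\|+\xi^2). \tag{15}$$

Insert (10) and (15) in (14), with $\nu=\hat\mu$:

$$(\mu-\hat\mu)^Tv\le-\frac\alpha2\xi^2-(1-C\xi)z+C\big[(\Lambda\xi+\|r\|)(\|v\|+\xi^2)+\|r\|\xi\big].$$

For small $c_0$ we have $C\xi\le1$ and $C(\Lambda\xi+\|r\|)\le\alpha/8$. Young's inequality then gives (12).

Finally, take $v=g_A(x)^+$. Then $f(x)-f(x^*)=\frac12y^TW(\hat\mu)y-\hat\mu^Tv+z+O(\xi^3)$, and (15) gives (13). □

Analyticity enters only through the following variant of the Bochnak–Łojasiewicz inequality [16]. We use the curve selection lemma [17]: a point in the closure of a semianalytic set is the initial point of an analytic arc whose other points lie in the set.

**Lemma 3.2** *Let $\varphi_0,\dots,\varphi_q$ be real analytic near $x^*$ and vanish at $x^*$. There is $C$ such that, for all $x$ near $x^*$ and all $\lambda\ge0$,*

$$\sum_j\lambda_j\varphi_j(x)^+\le C\Big(\sum_j\lambda_j\varphi_j(x)^-+\|x-x^*\|\,\Big\|\sum_j\lambda_j\nabla\varphi_j(x)\Big\|\Big).$$

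*Proof* Let $P(x,\lambda)$ be the left side and $R(x,\lambda)$ the expression in parentheses. Both are positively homogeneous in $\lambda$. If the claim fails, the set

$$Z=\Big\{(x,\lambda,t):\ \lambda\ge0,\ \textstyle\sum_j\lambda_j=1,\ t>0,\ tP(x,\lambda)>R(x,\lambda)\Big\}$$

has a point $(x^*,\bar\lambda,0)$ in its closure. Splitting according to the signs of the $\varphi_j$, and squaring to remove the norms, shows that $Z$ is semianalytic near that point. Take an analytic arc $(x(s),\lambda(s),t(s))$ that starts there and lies in $Z$ for small $s>0$.

Each $\varphi_j(x(s))$ is analytic and vanishes at $s=0$. Hence $s\frac{d}{ds}\varphi_j(x(s))=(n_j+o(1))\varphi_j(x(s))$ for an integer $n_j\ge1$. Likewise, $s\|x'(s)\|=O(\|x(s)-x^*\|)$. The identity

$$\sum_j\lambda_j(s)(n_j+o(1))\varphi_j(x(s))=s\,x'(s)^T\sum_j\lambda_j(s)\nabla\varphi_j(x(s))$$

shows that $P=O(R)$ along the arc. This contradicts $t(s)P>R$ and $t(s)\to0$. □

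The main theorem is proved by contradiction. Until its statement, we work with either algorithm under the following hypothesis.

**(H)** *Assumptions 1–4 hold, $\hat\mu$ is strictly complementary in case (E), and $\rho_k\to\infty$.*

Define

$$\xi_k=\|x^k-x^*\|,\qquad S_k=\|\sigma^k\|_\infty,\qquad\kappa_k=\ln\rho_k,\qquad u_k=\|\bar\mu_N^k\|_\infty,$$

$$\delta^k=\mu_A^{k+1}-\bar\mu_A^k,\qquad r^k=\nabla l(x^k,\mu_A^{k+1}),\qquad\Lambda_k=1+\|\mu_A^{k+1}\|.$$

Let $v^k=g_A(x^k)$ in case (E) and $v^k=\sigma_A^k$ in case (Q). Then $(x^k,\mu_A^{k+1},v^k)$ satisfies (9), and

$$\delta_j^k=\rho_k\zeta_j^kv_j^k\qquad(j\in A), \tag{16}$$

where $\zeta_j^k=1$ in case (Q), and $\zeta_j^k$ lies between $\bar\mu_j^k$ and $\mu_j^{k+1}$ in case (E). For large $k$ we have $\beta_k^2\le C\kappa_k$. By (7) and Assumption 2, we also have

$$\|\mu_N^{k+1}\|_\infty\le\frac{u_k}{\rho_k^2},\qquad\frac{u_k}2\le\rho_kS_k\le\|\delta^k\|+u_k,\qquad\|r^k\|\le CS_k. \tag{17}$$

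In case (E), call $k$ *regular* if $\bar\mu_j^k\ge\rho_k^{-1/2}$ for all $j\in A$. In case (Q), every $k$ is called regular.

**Lemma 3.3** *Under (H), every large regular $k$ satisfies*

$$\Lambda_k+\rho_k\|v^k\|+\rho_k\xi_k^2\le C\kappa_k. \tag{18}$$

*In particular, $I_k=A$, and Lemma 3.1 applies to $(x^k,\mu_A^{k+1},v^k)$.*

*Proof* We omit the index $k$, and write $\mu=\mu_A^{k+1}$, $g=g_A(x^k)$ and $\Delta=f(x^k)-f(x^*)$. Let $\Phi=\Lambda$ in case (E) and $\Phi=\Lambda^2$ in case (Q). We claim that

$$\rho\,\mu^Tg^-\le C\kappa,\qquad\rho\|g^+\|\le C(\sqrt\Phi+\kappa),\qquad\Phi\le C(\rho\,\mu^Tg^++\kappa). \tag{19}$$

The first bound follows from $\beta te^{-t}\le\beta$ and $t(\beta-t)^+\le\beta^2$ for $t\ge0$. For the second, regularity gives $\rho g_j\le\ln\Lambda+\kappa/2$ in case (E), while $\rho g_j\le\Lambda$ in case (Q). The third is clear if all $\mu_j\le3\beta$. Otherwise the largest component satisfies $\rho g_j\ge1$ in case (E) and $\rho g_j\ge2\mu_j/3$ in case (Q), which proves it.

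By (17), $\rho\|r\|\le C(\Lambda+\beta)$. Under condition (a), apply Lemma 3.2 to $f-f(x^*)$ and the active constraints, with $\lambda=(1,\mu)$. With (19), this gives

$$\rho\Delta^++\Phi\le C(\rho\Delta^-+\kappa+\xi\Phi),$$

and the term $\xi\Phi$ can be absorbed because $\xi\to0$. Under condition (b), the definition of $L$ gives $\rho(L-f)\ge c\Phi-C\kappa$ at $x^k$, so $\rho\Delta+c\Phi\le C\kappa$.

In both situations, $\Delta^-\le C\|g^+\|$ by (13), and therefore

$$\rho\Delta^++\Phi\le C(\sqrt\Phi+\kappa).$$

Thus $\Phi\le C\kappa$ and $\rho\Delta^+\le C\kappa$, and (13) gives $\rho\xi^2\le C\kappa$. Consequently,

$$\Phi\le C\kappa,\qquad\rho\|g^+\|+\rho\|r\|\le C\kappa,\qquad\Lambda^2\xi\to0.$$

These three facts also hold under condition (c), by (19) and Assumption 1. So (12) is available in every case.

In case (Q), $\Lambda\le C\sqrt\kappa$ and $\rho\|v\|=\|\delta\|\le C\sqrt\kappa$. Then (12) gives $\rho\xi^2\le C\kappa$.

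In case (E), $v=g$, and (12) yields

$$\frac\alpha4\xi^2+\hat\mu^Tg^-\le\hat\mu^Tg^++\mu^Tg^-+C\big(\Lambda^2\|g\|^2+\|r\|^2\big).$$

Since $\hat\mu>0$ and $\|g\|\le C\xi$, we get $\xi^2+\|g\|\le C\kappa/\rho+C\Lambda^2\xi\|g\|$. Absorbing the last term proves (18).

Finally, (18) gives $\|g\|=o(\rho^{-1/3})$, so $I_k=A$. □

We measure the distance to $\hat\mu$ with the functions used in the convex theory [18, 19]:

$$V(\mu)=\sum_{j\in A}\Big(\mu_j-\hat\mu_j-\hat\mu_j\ln\frac{\mu_j}{\hat\mu_j}\Big)\quad\text{(E)},\qquad\qquad V(\mu)=\tfrac12\|\mu_A-\hat\mu\|^2\quad\text{(Q)}.$$

Both are nonnegative. Neither increases when a component $\mu_j$, $j\in A$, is projected onto an interval containing $\hat\mu_j$. Let $\psi(t)=te^t-e^t+1$, so that $\psi(t)\ge c\min\{t^2,1\}$, and put

$$D_k=\sum_{j\in A}\bar\mu_j^k\,\psi(\rho_kv_j^k)\quad\text{(E)},\qquad\qquad D_k=\tfrac12\|\delta^k\|^2\quad\text{(Q)}.$$

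**Lemma 3.4** *Under (H), every large regular $k$ satisfies*

$$V(\mu^{k+1})\le V(\bar\mu^k)-\tfrac12D_k+Cu_k^2/\rho_k. \tag{20}$$

*If a correction is made at such an iteration, then*

$$V(\tilde\mu^{k+1})\le V(\mu^{k+1})-\tfrac\alpha4s_k. \tag{21}$$

*Proof* In both cases a direct calculation gives

$$V(\mu^{k+1})-V(\bar\mu^k)=-D_k+\rho_k(\mu_A^{k+1}-\hat\mu)^Tv^k.$$

By (16)–(18), $\|r^k\|\le C(\kappa_k\|v^k\|+u_k/\rho_k)$. Hence (12) gives

$$\rho_k(\mu_A^{k+1}-\hat\mu)^Tv^k\le C\rho_k\kappa_k^2\|v^k\|^2+Cu_k^2/\rho_k.$$

On the other hand, $D_k\ge c\rho_k^{3/2}\kappa_k^{-2}\|v^k\|^2$. This is immediate in case (Q). In case (E) it follows from regularity and $\rho_k|v_j^k|\le C\kappa_k$. Since $\kappa_k^4=o(\rho_k^{1/2})$, we obtain (20).

For (21), we may suppose that there are infinitely many corrections, so $\theta_k\to0$. By (5), the equality $I_k=A$ and Hoffman's bound, $\operatorname{dist}(d,\mathcal C)\le C(\theta_k+\xi_k)$. Therefore $d^T\nabla^2l(x^k,\hat\mu)d\ge\alpha-o(1)$. Subtract the last inequality of (5) and use $\mu_N^{k+1}\to0$. For large $k$,

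$$(\hat\mu-\mu_A^{k+1})^Tb_A\ge\alpha/2.$$

The vector $b$ is bounded, so (6) gives, in both cases,

$$V(\tilde\mu^{k+1})-V(\mu^{k+1})\le s_k(\mu_A^{k+1}-\hat\mu)^Tb_A+C\Lambda_ks_k^2\le-s_k\big(\tfrac\alpha2-C\theta_k\big).$$

This proves (21). □

**Proposition 3.2** *Under (H), all large $k$ are regular, $\{\mu^k\}$ is bounded, $\delta^k\to0$, and only finitely many corrections are made. For $j\in A$, the numbers $\zeta_j^k$, and in case (E) also $\mu_j^k$, eventually lie in a compact subset of $(0,\infty)$.*

*Proof* For large $k$, (17) shows that $u_k$ is at least halved at each successful iteration. Thus the iterations with $m_k=m$ contribute $O((1+m)\gamma^{-m})$ to $\sum_ku_k^2/\rho_k$, and this series converges.

Choose a large $k_0$ that immediately follows a penalty increase. We require that Lemma 3.4 apply to all regular $k\ge k_0$, that the error terms in (20) for $k\ge k_0$ sum to at most $1$, and that the interval defining $B_{k_0}$ contain every $\hat\mu_j$, $j\in A$.

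In case (E) we need one more property. The inequality $V(\mu)\le T$ implies $\mu_j\ge e^{-C(1+T)}$ for $j\in A$. Since $\bar\mu^{k_0}\in B_{k_0}$, we have $V(\bar\mu^{k_0})\le C\beta_{k_0}\le C\sqrt{\kappa_{k_0}}$. So, if $k_0$ is large enough,

$$V(\mu)\le V(\bar\mu^{k_0})+1\quad\Longrightarrow\quad\mu_j\ge\rho_{k_0}^{-1/2}\ \text{ for all }j\in A.$$

For $k\ge k_0$, the projections in Steps 3 and 4 do not increase $V$. By induction, using (20) and (21), every $k\ge k_0$ is regular, and $V(\bar\mu^k)$ and $V(\mu^{k+1})$ never exceed $V(\bar\mu^{k_0})+1$. Together with $\mu_N^{k+1}\to0$, this gives the stated bounds on $\mu^k$ and $\zeta^k$.

Summing (20) and (21), we obtain

$$\sum_kD_k+\sum_{\text{corrections}}s_k<\infty.$$

Hence $D_k\to0$, which gives $\delta^k\to0$. Since $\{\mu^k\}$ is bounded, the $i$-th correction has $s_k\ge c/i$. The harmonic series diverges, so there are finitely many corrections. □

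It remains to show that repeated failures of (4) force another correction. The first step reverses the usual argument from an error bound to contraction, as found in [3, 4].

**Lemma 3.5** *Under (H), let $k$ be large, with $\rho_k=\rho_{k-1}=\rho$ and $S_k>\tau S_{k-1}$. Then $\bar\mu^k=\mu^k$, and $\xi_i>\rho^{1/4}S_i$ for $i=k-1$ or for $i=k$.*

*Proof* Iteration $k-1$ was successful, $\{\mu^k\}$ is bounded and $\beta_k\to\infty$. Thus $\bar\mu^k=\mu^k$. By (16), (17) and Proposition 3.2,

$$\|v^i\|+\|r^i\|\le CS_i\quad\text{for all large }i. \tag{22}$$

Also $u_k\le u_{k-1}/\rho^2\le S_{k-1}<S_k/\tau$. Hence $S_k\le C\|v^k\|+S_k/(\tau\rho)$, and so $S_k\le C\|v^k\|$.

Suppose that $\xi_i\le\rho^{1/4}S_i$ for both indices. Let $\nu$ be the projection of $\mu_A^k$ onto $M$. Hoffman's bound gives

$$\|\mu_A^k-\nu\|\le C(\xi_{k-1}+\|r^{k-1}\|)\le C\rho^{1/4}S_k.$$

Using (16) on the left and (11) on the right, we get

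$$c\rho S_k^2\le(\delta^k)^Tv^k=(\mu_A^{k+1}-\nu)^Tv^k+(\nu-\mu_A^k)^Tv^k\le C\rho^{1/2}S_k^2.$$

Since $S_k>0$, this is impossible for large $\rho$. □

**Theorem 3.1** *Let Algorithm 2.1 generate a sequence satisfying Assumptions 1–4.*

1. *In case (Q), $\{\rho_k\}$ is bounded.*
2. *In case (E), $\{\rho_k\}$ is bounded if and only if there is a strictly complementary multiplier at $x^*$.*

*Whenever $\{\rho_k\}$ is bounded, there is a multiplier $\mu^\infty$ such that*

$$\|\mu^k-\mu^\infty\|=O(\tau^k),\qquad\|x^k-x^*\|=O(\tau^{k/2}).$$

*Proof* Necessity in item 2 follows from Proposition 3.1. Conversely, if $\mu'$ is strictly complementary, then $(1-t)\hat\mu+t\mu'$ is strictly complementary and, for small $t>0$, satisfies (8) with $\alpha/2$. So it suffices to show that (H) is impossible.

Assume (H). By Proposition 3.2, $\theta_k$ is eventually a constant $\bar\theta>0$. There are infinitely many unsuccessful iterations $k$. For each large one, Lemma 3.5 gives $i=i(k)\in\{k-1,k\}$ with $\xi_i>\rho_k^{1/4}S_i$. By (22),

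$$\xi_i>0,\qquad\|v^i\|+\|r^i\|=o(\xi_i).$$

Put $w^i=(x^i-x^*)/\xi_i$. Pass to an infinite set $K$ of unsuccessful iterations along which $w^{i(k)}\to w$ and $\mu_A^{k+1}\to\nu$. Since $\bar\mu^k=\mu^k$ and $\delta^k\to0$, we also have $\mu_A^{i(k)+1}\to\nu$.

Dividing (10) by $\xi_i^2$ gives $w^TW(\nu)w=0$. Dividing $g_A(x^i)\le v^i$ by $\xi_i$ gives $J^Tw\le0$. Finally, by (9),

$$\nabla f(x^i)^T(x^i-x^*)=(r^i)^T(x^i-x^*)-(\mu_A^{i+1})^Tv^i+O(\xi_i^2)=o(\xi_i),$$

so $\nabla f(x^*)^Tw=0$.

We can therefore fix one of the indices $i$ such that

$$\nabla f(x^*)^Tw^i<\bar\theta,\qquad\nabla g_j(x^*)^Tw^i<\bar\theta\ \ (j\in A),\qquad(w^i)^TW(\nu)w^i<\bar\theta.$$

Keep this $i$ fixed and let $k\to\infty$ in $K$. The candidate $(x^i-x^k)/\|x^i-x^k\|$ tends to $w^i$. Also $I_k=A$ and $\nabla^2l(x^k,\mu^{k+1})\to W(\nu)$. The candidate is thus admissible for every large $k\in K$, and infinitely many corrections are made. This contradicts Proposition 3.2.

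Now let $\{\rho_k\}$ be bounded. Proposition 3.1 gives the dual rate. Together with (16) and Assumption 2, it also gives $\|v^k\|+\|r^k\|=O(\tau^k)$; in case (E) we use here that $\mu_A^\infty>0$. Then (12) yields $\xi_k^2=O(\tau^k)$. □

For Algorithm 2.2, boundedness can be characterized without assuming a second-order condition.

**Theorem 3.2** *Let Algorithm 2.2 generate a sequence satisfying Assumptions 1–3. Then $\{\rho_k\}$ is bounded if and only if some multiplier at $x^*$ is strictly complementary and satisfies (8) for some $\alpha>0$. In that case $\mu^k$ converges to a multiplier $\mu^\infty$ with both properties, and*

$$\|x^k-x^*\|+\|\mu^k-\mu^\infty\|=O(\tau^k).$$

*Proof* We have

$$\nabla^2L(x^k,\bar\mu^k,\rho_k)=\nabla^2l(x^k,\mu^{k+1})+\rho_k\sum_{j=1}^p\mu_j^{k+1}\nabla g_j(x^k)\nabla g_j(x^k)^T. \tag{23}$$

Let $\{\rho_k\}$ be bounded. Then $\theta_k$ is eventually a constant $\bar\theta>0$, and the eigenvalue test holds for all large $k$. By Proposition 3.1, $\mu^\infty$ is strictly complementary, so $\mathcal C=\ker J^T$. Taking limits in (23) shows that $\mu^\infty$ satisfies (8) with $\alpha=\bar\theta$. As above, $\|v^k\|+\|r^k\|=O(\tau^k)$, and (12) with $\hat\mu=\mu^\infty$ gives $\xi_k^2=O(\tau^{2k})$.

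For the converse, assume (H), so that again $\theta_k=\bar\theta$ eventually. If infinitely many unsuccessful iterations violate (4), the proof of Theorem 3.1 gives a contradiction. Otherwise, at infinitely many unsuccessful iterations the eigenvector candidate $d$ has eigenvalue at most $\bar\theta$.

At those iterations, (23) gives the last inequality of (5). By Proposition 3.2, it also gives $\nabla g_j(x^k)^Td=O(\rho_k^{-1/2})$ for $j\in A=I_k$. Since $r^k\to0$, we get $\nabla f(x^k)^Td\to0$. So $d$ is eventually admissible, which contradicts Proposition 3.2. □

With global minimization of the subproblems, convergence of the primal sequence need not be assumed.

**Corollary 3.1** *Consider Algorithm 2.1 in case (Q). Let $x^*$ be the unique global solution of (1), with Lipschitz second derivatives nearby, and let Assumption 4 hold. If the $x^k$ are global minimizers of the subproblems and form a bounded sequence, then $\{\rho_k\}$ is bounded and $x^k\to x^*$ R-linearly.*

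*Proof* Comparison with $x^*$ gives

$$f(x^k)+\frac{\|\mu^{k+1}\|^2-\|\bar\mu^k\|^2}{2\rho_k}\le f(x^*).$$

If $\{\rho_k\}$ is bounded, then $g(x^k)\le\sigma^k\to0$ and the fraction tends to zero. Otherwise $f(x^k)+\frac{\rho_k}2\|g(x^k)^+\|^2\le f(x^*)+o(1)$. In both cases every limit point is a global solution, so $x^k\to x^*$. Assumptions 2 and 3(b) hold, and Theorem 3.1 applies. □

We now turn to the problems proposed for study in [1, Sect. 5]:

$$\min f(x)\ \text{ s.t. }\ F(x)\le0,\ \ h(x)=0,\ \ G(x)\ge0,\ \ H(x)\ge0,\ \ G_i(x)H_i(x)\le0\ \text{ for all }i. \tag{24}$$

Stationarity of Augmented Lagrangian limit points for such problems is studied in [20–22]. Put

$$\mathcal L=f+(\lambda^F)^TF+(\lambda^h)^Th-(\lambda^G)^TG-(\lambda^H)^TH.$$

At a feasible $x^*$, call $i$ *biactive* if $G_i(x^*)=H_i(x^*)=0$. Call $\lambda$ a *strong multiplier* if:

- $\nabla\mathcal L(x^*)=0$ and $\lambda^F\ge0$;
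- the components associated with functions that are nonzero at $x^*$ vanish;
- $\lambda_i^G,\lambda_i^H\ge0$ for every biactive $i$.

**Corollary 3.2** *Apply Algorithm 2.1 to (24), written in the form (1), and let Assumptions 1–3 hold. Suppose that some strong multiplier satisfies $w^T\nabla^2\mathcal L(x^*)w>0$ for all nonzero $w\in\mathcal C$ such that $(\nabla G_i(x^*)^Tw)(\nabla H_i(x^*)^Tw)=0$ for every $i$. Then $\{\rho_k\}$ is bounded in case (Q). In case (E), it is bounded if and only if some strong multiplier has $\lambda_j^F>0$ for all active $F_j$ and $\lambda_i^G,\lambda_i^H>0$ for all biactive $i$.*

*Proof* Given a strong multiplier and $\pi>0$, assign $\lambda^F$ to $F$, the value $\pi$ to each product constraint, and $\pi\pm\lambda_i^h/2$ to $\pm h_i$. Assign $\lambda_i^G+\pi H_i(x^*)$ to $-G_i$ and $\lambda_i^H+\pi G_i(x^*)$ to $-H_i$. For large $\pi$ this is a multiplier $\mu$ for (1), and

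$$w^TW(\mu)w=w^T\nabla^2\mathcal L(x^*)w+2\pi\sum_i(\nabla G_i(x^*)^Tw)(\nabla H_i(x^*)^Tw).$$

Each product is nonnegative on $\mathcal C$. By compactness of the unit sphere, Assumption 4 holds for large $\pi$.

A strong multiplier with the stated positivity gives a strictly complementary $\mu$. Conversely, collecting the coefficients of the gradients in $\nabla l(x^*,\mu)=0$ turns any multiplier $\mu$ into a strong one, with the same components for $F$ and for the biactive pairs. The result follows from Theorem 3.1. □

*Remark 3.1* Without strict complementarity, (8) is a copositivity condition on a polyhedral cone. Algorithm 2.1 never has to test it. The proof of Theorem 3.1 shows that, if progress keeps failing, the earlier iterates reveal a direction responsible for the failure.

## 4 Illustrative Examples

The three examples concern, in turn, the correction, Assumption 4 and Assumption 3.

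*Example 4.1 (The correction cannot be omitted).* Let $\varphi(t)=t^3$ or $\varphi(t)=|t|^3$, and consider

$$\min\ \tfrac13\varphi(x_1)-x_2\quad\text{s.t.}\quad x_2+\tfrac12x_1^2\le0,\quad x_2-\tfrac12x_1^2\le0.$$

The Mangasarian–Fromovitz condition holds at $x^*=0$. The multipliers are the vectors $\mu\ge0$ with $\mu_1+\mu_2=1$. Those with $\mu_1>\mu_2>0$ are strictly complementary and satisfy (8).

Run Algorithm 2.1 without corrections, or the algorithms of [1, 2] with upper safeguard at least $1$. Start from $\mu^1=\bar\mu^1$ with $0<\mu_1^1<\mu_2^1$ and $\mu_1^1+\mu_2^1=1$, and put $a_k=\mu_2^k-\mu_1^k$. Minimizing $L$ in $x_2$ forces $\mu_1^{k+1}+\mu_2^{k+1}=1$. The resulting function of $t=x_1>0$ has derivative $t(t-\omega_k(t))$, where

$$\omega_k(t)=\tanh\big(\operatorname{artanh}a_k-\tfrac12\rho_kt^2\big)\quad\text{(E)},\qquad\omega_k(t)=\max\{a_k-\rho_kt^2,-1\}\quad\text{(Q)}.$$

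The unique positive root of $t=\omega_k(t)$ gives a strict local minimizer $x^k$ of $L$. It is a global minimizer when $\varphi(t)=|t|^3$. With this choice,

$$x_1^k=a_{k+1}=\omega_k(a_{k+1})\in(0,a_k),\qquad|x_2^k|\le\tfrac12(x_1^k)^2,$$

and the safeguards never act.

The recursion gives $a_k\to0$, so $x^k\to x^*$ and $\mu^k$ tends to the critical multiplier $(\frac12,\frac12)$. If $\{\rho_k\}$ were bounded, it would also give $a_{k+1}/a_k\to1$, contrary to Proposition 3.1. Hence $\rho_k\to\infty$ for every choice of $\tau$, $\gamma$ and $\rho_1$.

For the corrected method, Theorem 3.1 applies to every run that converges to $x^*$ and satisfies Assumption 2. Here $d$ is close to $(\pm1,0)$ and $b$ is close to $(1,-1)$, so (6) moves the estimate towards the region $\mu_1>\mu_2$.

*Example 4.2 (Quadratic growth cannot replace Assumption 4).* This problem is of the type studied by Anitescu [23]. Minimize $x_3$ subject to

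$$(x_1^2-x_2^2)\cos\tfrac{2\pi j}3+2x_1x_2\sin\tfrac{2\pi j}3-\tfrac14(x_1^2+x_2^2)-x_3\le0,\qquad j=1,2,3.$$

Feasible points satisfy $x_3\ge\frac14(x_1^2+x_2^2)$. Thus the origin satisfies quadratic growth, as well as the Mangasarian–Fromovitz condition and strict complementarity. However, for every multiplier $\mu$, the restriction of $W(\mu)$ to the plane $w_3=0$ has trace $-1$.

Suppose that the $x^k$ are local minimizers of the subproblems, that $x^k\to0$, and that $\{\rho_k\}$ is bounded. Then

$$\nabla^2l(x^k,\mu^{k+1})+C\,\nabla g(x^k)\nabla g(x^k)^T$$

is positive semidefinite for a constant $C$. In case (E) this follows from (23). In case (Q), the function $l(x,\mu^{k+1})+\frac{\rho_k}2\|g(x)-g(x^k)\|^2$, plus a constant, majorizes $L$ and agrees with it at $x^k$, so it also has a local minimum there. Taking limits contradicts the negative trace. Hence every such run converging to the origin has unbounded penalty parameters.

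*Example 4.3 (Assumption 3 cannot be omitted).* Following Robinson [24], let $h(x)=x^6\sin(1/x)$ with $h(0)=0$, and minimize $x^2$ subject to $h(x)\le0$ and $-h(x)\le0$. The second derivatives are locally Lipschitz. At $x^*=0$, every $\mu>0$ is a strictly complementary multiplier satisfying (8).

Take $\rho_1$ large. At the first iteration with each penalty value, choose the strict local minimizer $x^k=0$. Then $\sigma^k=0$ and the multiplier estimate is unchanged.

At the second iteration, take a zero $t$ of $h$ of order $\rho_k^{-1/20}$. At the two adjacent points where $|\sin(1/x)|=1$, the value $|h|$ has order $\rho_k^{-3/10}$. Since $\bar\mu^k\in B_k$, the value of $L$ at those points exceeds its value $t^2$ at $t$. Choose a local minimizer $x^k$ between them.

Stationarity and $|h'(x^k)|\le2(x^k)^4$ give $\|\mu^{k+1}\|_\infty\ge(x^k)^{-3}>\beta_k$. Thus $\sigma^k\ne0$, and (4) fails. This run satisfies Assumptions 1, 2 and 4, yet $\rho_k\to\infty$ for both penalty functions.

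## 5 Perspectives

Our proofs give no explicit bound on the final penalty parameter, and we have not tested the correction numerically. Its practical value will depend on the choice of $\theta_1$ and on how many earlier iterates are examined.

Two theoretical questions remain. Assumption 4 forces $x^*$ to be a strict local minimizer, so problems with a manifold of solutions need a correction that ignores the directions tangent to it. Also, Hoffman's bound and the finiteness argument in Lemma 3.1 use polyhedrality, and conic constraints would require substitutes for both.

## 6 Conclusions

We have added a curvature correction of the multipliers to the exponential and quadratic Augmented Lagrangian methods, preserving global convergence under the constant positive generator condition. For analytic data, a convergent primal sequence and a relative subproblem tolerance, second-order sufficiency at a single, unknown multiplier keeps the quadratic penalty parameter bounded. In the same setting, the exponential penalty parameter is bounded exactly when a strictly complementary multiplier also exists. Thus, for the corrected method, the linear independence assumption of [1] can be removed entirely, whereas its strict complementarity assumption is necessary.
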